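# New Facets and the Limits of Mixing Inequalities for Constant Capacity Lot Sizing

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard cutting planes for single item lot sizing with constant capacity are the inequalities of Leung, Magnanti and Vachani and their extension, the $(k,l,S,I)$ or mixing inequalities. All their production coefficients are 0 or 1. We introduce a larger class, the window inequalities, whose production coefficients can be fractional.

Our facet results make mild assumptions on the first and last demands, and concern intervals that begin in period 3 or later and end before the final period. Suppose a set of periods with the classical setup coefficients meets three explicit conditions. Then the inequality is a facet if and only if every other period of the interval receives an extreme point of an explicit planar polyhedron. Some $T$ period problems have $T^{(1-o(1))T}$ such facets, whereas there are only $O(4^T)$ mixing inequalities.

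We also determine the unit costs for which mixing inequalities suffice. They give the optimal value for all capacities, demands and setup costs if and only if no period has a dearer earlier period, a cheaper earlier period and a cheaper later period.

## 1. Introduction and Motivation

Production planning models often contain one capacitated lot size problem for each product, and inequalities for this subproblem can be added directly to the larger model. Leung, Magnanti and Vachani (1989), henceforth LMV, gave a class of such inequalities for constant capacity. Their main theorem (Theorem 4.2 of the 1987 working paper) states when these are facets. Pochet and Wolsey (1993) extended the class to what are now called mixing inequalities.

Two questions motivate this paper. First, a mixing inequality represents each period by either its production variable or its setup variable. What facets arise when a period can use both? Second, mixing inequalities solve the problem when unit costs, with holding costs included, never increase over time. For which other costs do they do so?

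For the first question, we start from a mixing facet on an interval that avoids the first two periods and the last one. We find every facet obtained by changing the coefficients of the periods of that interval that are represented by their production variables (Theorem 4.2). The resulting class contains the facets of the LMV theorem, and it gives a facet that is not a mixing inequality even in LMV's own nine period example. For the second question, we show that a single pattern of four unit costs is the only obstruction (Theorem 6.1).

Section 2 reviews earlier work and Section 3 states the model. Section 4 develops the facets, and Section 5 discusses their separation. Section 6 characterizes the costs for which mixing inequalities suffice.

## 2. Previous Contributions

### Lot Size Problem

Florian and Klein (1971) solved the constant capacity problem in $O(T^4)$ time, and van Hoesel and Wagelmans (1996) reduced the bound to $O(T^3)$. Barany, Van Roy and Wolsey (1984) described the convex hull of the uncapacitated problem. LMV and Pochet (1988) independently found facets of the capacitated problem.

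Pochet and Wolsey (1993) introduced the $(k,l,S,I)$ inequalities. For the variant that allows several batches in a period, they proved that these are the only facets of a certain form. They also gave linear programming formulations with $O(T^3)$ variables and constraints. Our subject is explicit inequalities in the original variables, which those formulations do not display. Bansal (2019) gave sufficient facet conditions for the variant with several batches.

The closest predecessor of Theorem 6.1 is due to Pochet and Wolsey (1994). They showed that mixing inequalities suffice under Wagner–Whitin costs, that is, nonincreasing unit costs.

### Mixing, Lifting and Rounding

Günlük and Pochet (2001) isolated the mixing procedure, and Miller and Wolsey (2003) showed that it remains exact under difference constraints on the integer variables. Yu and Küçükyavuz (2025) treat mixing sets through discrete convexity. Lemmas 4.1 and 6.1 are forms of facts from this theory, proved here in the notation we need.

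Lifting a production variable together with its setup variable, independently of the order of lifting, is the technique of Gu, Nemhauser and Savelsbergh (1999). Atamtürk and Muñoz (2004) applied lifting to their bottleneck cover inequalities for lot sizing. Theirs is the closest predecessor of Theorem 4.2, and individual inequalities may belong to both classes. We add the exact lifting function, in closed form, for mixing facets with any number of terms.

Section 6 uses systematic sampling (Madow, 1949). Levi, Lodi and Sviridenko (2008) used rounding of this kind for lot sizing, with the periods in time order. Our argument depends on a different order, determined by the costs.

## 3. Problem Description

Let $C>0$ be the capacity, and let the demands satisfy $0\le d_t\le C$ for $t=1,\dots,T$. Write $d_{st}=d_s+\dots+d_t$, with an empty sum equal to 0, and put

$$D_t=d_{1t},\qquad \bar C_t=\min\{C,d_{tT}\},\qquad X_t=x_1+\dots+x_t,\qquad I_t=X_t-D_t .$$

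The problem CLSP is to minimize $\sum_t (p_tx_t+q_ty_t)$ subject to

$$X_t\ge D_t\quad\forall t,\qquad X_T=D_T, \tag{3.1}$$

$$0\le x_t\le \bar C_ty_t,\qquad 0\le y_t\le1\quad\forall t, \tag{3.2}$$

$$y_t\ \text{integer}\quad\forall t. \tag{3.3}$$

Here $x_t$ is production, $y_t$ indicates a setup, and $I_t$ is ending inventory. As in LMV, holding costs are included in the unit costs $p_t$.

We call a feasible solution a *plan*, and denote the convex hull of the plans by $C_{LS}$. For a set $S$ of periods, $x(S)=\sum_{t\in S}x_t$, and $S_{\le t}$ and $S_{>t}$ are the parts of $S$ up to and after $t$. Remainders mod $C$ lie in $[0,C)$, and $z^+=\max\{z,0\}$. For a set of real numbers, $|\cdot|$ denotes total length. We use the identity

$$\int_0^C\lceil (z-\theta)/C\rceil\,d\theta=z\qquad(z\in\mathbb R). \tag{3.4}$$

Statements about facets assume

$$0<d_1<C,\qquad d_1+d_2\le C,\qquad d_T>0. \tag{A}$$

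These are LMV's assumptions together with $d_1<C$, without which $x_1$ is constant. They imply $D_t\le C(t-1)$ for $t\ge2$.

**Lemma 3.1.** Under (A), the affine hull of $C_{LS}$ is defined by $y_1=1$ and $X_T=D_T$.

**Proof.** Both equations hold for every plan. Start from $x=d$ with all setups made. For $t\ge2$, we can move a small amount of production from $t$ to 1 if $d_t>0$, and from $T$ to $t$ if $d_t=0$. Hence an equation satisfied by all plans has equal production coefficients.

Since $D_j\le C(j-1)$ for $j\ge2$, any one period $t\ge2$ can be left idle. Then $y_t$ can take either value, so its coefficient is 0. ■

## 4. Facets of the Single Item Capacitated Lot Size Problem

A *frame* is a sequence $0\le j_0<j_1<\dots<j_m\le T$, with $m\ge1$, for which $D_{j_0},\dots,D_{j_m}$ are distinct mod $C$. Put $u=j_0+1$ and $v=j_m$. The frame divides the periods $u,\dots,v$ into *blocks* $B_i=\{j_{i-1}+1,\dots,j_i\}$. For $0\le i\le m$, define

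$$r_i=d_{uj_i}\bmod C,\qquad N_i=\lceil d_{uj_i}/C\rceil,\qquad g_i=\min_{k\ne i}\,\big((r_i-r_k)\bmod C\big).$$

Thus $r_0=N_0=0$. The intervals $\Theta_0=[C-g_0,C)$ and $\Theta_i=[r_i-g_i,r_i)$, $i\ge1$, partition $[0,C)$. For $i\ge1$, let

$$G_i=g_i+\dots+g_m,\qquad F_i=\bigcup_{n=0}^{N_i-1}(\Theta_i+nC).$$

We call the intervals $\Theta_i+nC$ in this union *teeth*. The last tooth of $F_i$ ends at $d_{uj_i}$. The set $F=F_1\cup\dots\cup F_m$ has length

$$\delta=\sum_{i=1}^m g_iN_i .$$

Think of the demand from period $u$ onward as laid out along the half line, with $F$ marking part of it. Period $t$ can supply only points from $d_{u,t-1}$ onward. For $u\le t\le v$, define

$$\omega_t(z)=\max_{a\ge d_{u,t-1}}|F\cap[a,a+z)|,$$

$$\Pi_t=\{(\alpha,\beta):\ \alpha z+\beta\ge\omega_t(z)\ \text{ for } 0\le z\le\bar C_t\}.$$

A *window inequality* is

$$I_{u-1}+\sum_{t=u}^v(\alpha_tx_t+\beta_ty_t)\ \ge\ \delta \tag{W}$$

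with $(\alpha_t,\beta_t)\in\Pi_t$ for every $t$.

To illustrate, take LMV's example, with $C=6$ and $d=(1,3,4,5,1,2,3,1,2)$. The frame $(2,5,7)$ gives $(r_1,r_2)=(4,3)$, $(g_0,g_1,g_2)=(2,1,3)$ and

$$F=[0,4)\cup[6,10)\cup[12,15).$$

Period 5 can supply points from 9 onward, so $\omega_5(z)=\max\{\min\{z,3\},\,z-2\}$ for $0\le z\le 6$. The extreme points of $\Pi_5$ are $(1,0)$ and $(1/3,2)$. The second gives

$$I_2+4y_3+4y_4+\tfrac13x_5+2y_5+3y_6+3y_7\ge11. \tag{4.1}$$

Theorem 4.2 shows that (4.1) is a facet. Its production coefficients take three values, so it is not equivalent to any inequality whose production coefficients are 0 or 1.

We next relate (W) to the earlier classes. If $t\in B_i$, only $F_i,\dots,F_m$ have points from $d_{u,t-1}$ onward. Hence $\omega_t(z)\le\min\{z,G_i\}$ for $z\le C$, and both $(1,0)$ and $(0,G_i)$ belong to $\Pi_t$. Partition $\{u,\dots,v\}$ into sets $R$ and $Z$, and write $R_i=R\cap B_i$. These two choices give the *mixing inequality*

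$$I_{u-1}+x(Z)+\sum_{i=1}^mG_i\,y(R_i)\ \ge\ \delta. \tag{M}$$

Now consider LMV's inequality (f), with remainder $r<C$ and with their sets $R$ and $D$ nonempty. We can take $d_v>0$, since otherwise omitting period $v$ gives the same or a stronger inequality. Let the frame consist of $u-1$, $v$ and the periods $t-1$ for $t\in D$, keeping only the first of any periods with equal cumulative demand. Take their $Q$ as our $Z$. Then $G_1=r$, $G_i=d_{j_{i-1}+1,v}$ for $i\ge2$, and $\delta=r\lceil d_{uv}/C\rceil$. So (M) is (f).

**Theorem 4.1.** Every window inequality is valid for CLSP.

**Proof.** Given a plan, put $\xi_t=d_{ut}+I_t$. The intervals $[0,\xi_{u-1})$ and $[\xi_{t-1},\xi_t)$, $u\le t\le v$, cover $F$. The first has length $I_{u-1}$. The interval of period $t$ has length $x_t$ and starts at or after $d_{u,t-1}$. It is empty if $y_t=0$, and otherwise contains at most $\omega_t(x_t)\le\alpha_tx_t+\beta_t$ of $F$. Summing gives (W). ■

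**Remark 4.1.** The set $\Pi_t$ is a polyhedron defined by $O(m^2)$ inequalities.

Indeed, $\xi\in F$ and $\xi\ge C$ imply $\xi-C\in F$. So only windows $[a,b)$ between $d_{u,t-1}$ and $d_{u,t-1}+2C$ matter. Let $E$ consist of these two points and the $O(m)$ ends of teeth between them. The function $|F\cap[a,b)|$ is affine in $(a,b)$ on each cell of the grid determined by $E$. It therefore suffices to impose

$$\alpha(b-a)+\beta\ge|F\cap[a,b)|$$

for windows in this range that either have $a,b\in E$ and $0\le b-a\le \bar C_t$, or have length $\bar C_t$ and one end in $E$.

In particular, a point of $\Pi_t$ is extreme exactly when $\alpha z+\beta=\omega_t(z)$ for two different $z\in[0,\bar C_t]$.

We call a plan *tight* for an inequality if it satisfies it at equality. To describe the tight plans of (M), put $s=I_{u-1}+x(Z)$ and, for $u-1\le t\le v$,

$$e_t=s+Cy(R_{\le t})-d_{ut}=I_t+x(Z_{>t})+\sum_{\tau\in R_{\le t}}(Cy_\tau-x_\tau). \tag{4.2}$$

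Every term in the last expression is nonnegative.

**Lemma 4.1.** A plan is tight for (M) if and only if, for some $k\in\{0,\dots,m\}$,

$$e_{j_i}=(r_k-r_i)\bmod C\qquad(0\le i\le m). \tag{4.3}$$

In that case $e_{j_i}\le C-g_i$ for all $i$.

**Proof.** Apply (3.4) to $s$ and split the integral over the $\Theta_i$. On $\Theta_i$, substitute $s=e_{j_i}+d_{uj_i}-Cy(R_{\le j_i})$. The left side of (M) minus $\delta$ then equals

$$\sum_{i=0}^m\int_0^{g_i}\big(\lceil(e_{j_i}+\eta)/C\rceil-1\big)\,d\eta .$$

This vanishes exactly when $e_{j_i}\le C-g_i$ for all $i$, and (4.3) implies these bounds.

Conversely, suppose the bounds hold. Then $s=e_{j_0}\le C-g_0$. Since $e_{j_i}\equiv s-r_i \pmod C$, the number $s$ is interior to no $\Theta_i$. Hence $s=r_k$ for some $k$, and (4.3) follows. ■

A plan satisfying (4.3) has *type* $k$. It has $s=r_k$ and $e_{j_k}=0$. For $1\le i\le m$, it also has

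$$y(R_{\le j_i})=\begin{cases}N_i-1&\text{if } r_i\le r_k,\\ N_i&\text{otherwise.}\end{cases} \tag{4.4}$$

If we order the types by $r_k$, each step changes one new coordinate of (4.4). The $m+1$ vectors (4.4) are therefore affinely independent in $\mathbb R^m$.

The next lemma shows that the bound $\omega_t$ used in Theorem 4.1 is attained. For $\tau\in B_i$, let $\kappa(\tau)$ be the number of periods of $R_i$ up to and including $\tau$.

**Lemma 4.2.** Assume (A) and $u\ge3$. Assume also that $d_{j_{i-1}+1,\tau}\le C\kappa(\tau)$ for all $i$ and all $\tau\in B_i$. For every $t\in Z$ and $0\le z\le\bar C_t$, some plan has $(x_t,y_t)=(z,1)$, has no other setup in $Z$, and satisfies

$$I_{u-1}+\sum_iG_i\,y(R_i)\le\delta-\omega_t(z).$$

**Proof.** We first choose a window $[a,b)$. If $\omega_t(z)=0$, take $a=b=0$. Otherwise take a window attaining $\omega_t(z)$. If its right end is interior to a tooth, slide the window to the end of that tooth, which loses nothing. Then increase $a$ to the first point of $F$ in the window, and replace $b$ by $\min\{b,d_{uv}\}$. In both cases $a\in F$, the point $b$ is interior to no tooth, $b-a\le z$, and $|F\cap[a,b)|=\omega_t(z)$.

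Let $s=a\bmod C$. Supply $[0,s)$ from inventory $I_{u-1}=s$, which is possible since $D_{u-1}\le C(u-2)$. Supply $[a,b)$ from period $t$. Cover the rest of $[0,d_{uv})$ by two series of batches of length $C$. The first series starts at $s,s+C,\dots,a-C$. The second starts at $b,b+C,\dots$, and its last batch is cut off at $d_{uv}$. Periods after $v$ produce their own demand.

Assign the batches that start in $[d_{uj_{i-1}},d_{uj_i})$, in order, to the first periods of $R_i$. Batch starts are at least $C$ apart. So for $\tau\in B_i$, at most $\lceil d_{j_{i-1}+1,\tau}/C\rceil\le\kappa(\tau)$ of these batches start before $d_{u\tau}$. The assignment is therefore possible and meets demand on time.

Let $A_i$ be the number of batches starting before $d_{uj_i}$. Since $a\in F$, we have $s\in\Theta_l$ for some $l\ge1$ with $a<d_{uj_l}$. In particular $[0,s)$ misses $\Theta_0$, and

$$I_{u-1}+\sum_iG_i\,y(R_i)=\sum_{i=1}^m\big(|\Theta_i\cap[0,s)|+g_iA_i\big).$$

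We claim that the $i$th term equals $|F_i\setminus[a,b)|$.

- Suppose $d_{uj_i}>a$. The first series contributes $\lfloor a/C\rfloor$ to $A_i$, and $|\Theta_i\cap[0,s)|+g_i\lfloor a/C\rfloor=|F_i\cap[0,a)|$. The second series contributes $\lceil(d_{uj_i}-b)/C\rceil^+$. This is the number of teeth of $F_i$ that end after $b$, and each of them lies wholly in $[b,\infty)$.
- Suppose $d_{uj_i}\le a$. Then $i\ne l$, so $s\notin\Theta_i$. Either $r_i\le s$ and the term is $g_i+g_i(N_i-1)$, or $s<r_i-g_i$ and the term is $g_iN_i$. Both equal $|F_i|$, and $F_i$ misses $[a,b)$.

The sum is thus $\delta-\omega_t(z)$.

Finally, raise $x_t$ from $b-a$ to $z$, and replace the cumulative production of the other periods by its minimum with $D_T-z$. Since $D_T-z\ge D_{t-1}$, the result is a plan, and $I_{u-1}$ has not increased. ■

For $1\le i\le m$, define

$$h_i=\min_{k<i}\,\big((r_i-r_k)\bmod C\big).$$

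**Theorem 4.2.** Assume (A). Take a frame with $u\ge3$ and $v<T$, and a set $R$ that meets every block. Consider (W) with $(\alpha_t,\beta_t)=(0,G_i)$ for $t\in R_i$ and with arbitrary real pairs $(\alpha_t,\beta_t)$ for $t\in Z$. Consider also the conditions

- (i) $d_{tj_i}\ge h_i$ for all $i$ and all $t\in R_i$,
- (ii) $d_{j_{i-1}+1,t}\le(C\kappa(t)-g_{i-1})^+$ for all $i$ and all $t\in B_i$,
- (iii) $d_{v+1}\le C-g_m$.

**(a)** Suppose (i)–(iii) hold. Then (W) is valid if and only if $(\alpha_t,\beta_t)\in\Pi_t$ for every $t\in Z$. It is a facet of $C_{LS}$ if and only if $(\alpha_t,\beta_t)$ is an extreme point of $\Pi_t$ for every $t\in Z$.

**(b)** The mixing inequality (M) is a facet of $C_{LS}$ if and only if (i)–(iii) hold and $d_{tv}>0$ for every $t\in Z$.

**Proof.** The statement on validity follows from Theorem 4.1 and Lemma 4.2.

In (W), $x_1$ has coefficient 1 and $x_T$ has coefficient 0. So the three equations $y_1=1$, $X_T=D_T$ and (W) at equality are independent. By Lemma 3.1, a valid (W) is a facet exactly when they span all equations satisfied by its tight plans. In particular:

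> (∗) If (W) is a facet, its tight plans satisfy no nontrivial equation that omits $x_1$, $x_T$ and $y_1$.

We use (∗) for necessity. For sufficiency, we first consider plans with no setup in $Z$ and then apply Lemma 4.2.

#### Necessity

In (a), suppose $(\alpha_t,\beta_t)\pm(\alpha',\beta')\in\Pi_t$ for some nonzero $(\alpha',\beta')$. Both resulting inequalities are valid. Hence all tight plans satisfy $\alpha'x_t+\beta'y_t=0$, contrary to (∗).

In (b), suppose (M) is a facet. Every type must occur. Otherwise the vectors (4.4) that occur satisfy a nontrivial affine equation. This is a nontrivial equation in $y$ because every $R_i$ is nonempty, and it contradicts (∗).

(i) Suppose $t\in R_i$ and $d_{tj_i}<h_i$. A plan of type $k<i$ has $e_{j_i}\le C-h_i$, whereas $y_t=1$ would give $e_{j_i}\ge C-d_{tj_i}$. So it has $x_t=y_t=0$. A plan of type $k\ge i$ has $e_{j_k}=0$, and hence $x_t=Cy_t$ by (4.2). Thus $x_t=Cy_t$ for all tight plans, contrary to (∗).

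(ii) Let $t\in B_i$. If $\kappa(t)=0$, a plan of type $i-1$ has $0\le e_t=-d_{j_{i-1}+1,t}$, as required. If $\kappa(t)\ge1$ and (ii) fails, then $e_{j_{i-1}}\le C-g_{i-1}$ and $e_t\ge0$ force a setup in all these $\kappa(t)$ periods. This contradicts (∗).

(iii) Tight plans have $I_v\le e_v\le C-g_m$. If (iii) fails, they all have $y_{v+1}=1$, contrary to (∗).

Finally, suppose $t\in Z$ and $d_{tv}=0$. In a plan of type $k$, (4.2) gives $I_{j_k}=0$ and $x(Z_{>j_k})=0$. If $t\le j_k$, then $x_t\le d_{tj_k}+I_{j_k}=0$. So $x_t=0$ in all tight plans, contrary to (∗).

#### Sufficiency

If $d_{tv}>0$, then $\omega_t(z)=z$ for small $z$, so $(1,0)$ is an extreme point of $\Pi_t$. It therefore suffices to prove (a).

Fix a type $k$ and choose a set of setups in $R$. Compute $e_t$ from the first expression in (4.2), with $s=r_k$. Call the choice *admissible* if (4.3) holds and all $e_t\ge0$. An admissible choice gives a tight plan with no setup in $Z$. To obtain it, also make every setup outside $\{u,\dots,v\}$, and set

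$$X_t=\begin{cases}\min\{Ct,\ D_{u-1}+r_k\}&t<u,\\ \min\{D_T,\ D_t+e_t\}&u\le t\le v,\\ \max\{X_v,\ D_t\}&t>v.\end{cases}$$

Admissibility can be checked one block at a time. Fix $i$, and write $R_i=\{t_1<t_2<\cdots\}$ and $\nu=\lceil d(B_i)/C\rceil$. By (ii), $R_i$ has at least $\nu$ elements. Condition (4.3) requires

$$n=\lceil(d(B_i)-e_{j_{i-1}})/C\rceil\in\{\nu-1,\nu\}$$

setups in this block. Also, $d(B_i)\equiv r_i-r_{i-1}\pmod C$, so

$$h_i\le d(B_i)\bmod C\le C-g_{i-1}. \tag{4.5}$$

The following choices are admissible.

**(P1)** *For any type, the first $n$ periods of $R_i$.* If $\kappa(t)\ge n$, then $e_t\ge e_{j_i}$. Otherwise (ii) gives $e_t\ge e_{j_{i-1}}$, strictly if $\kappa(t)\ge1$.

**(P2)** *For the type with $e_{j_{i-1}}=C-g_{i-1}$, any $\nu-1$ of $t_1,\dots,t_\nu$.* Here $n=\nu-1$ by (4.5). If $\kappa(t)=0$, then $e_t=e_{j_{i-1}}$. If $\kappa(t)\ge\nu$, then $e_t\ge e_{j_i}$. In the remaining case, (ii) gives
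$$e_t\ge C-g_{i-1}+C(\kappa(t)-1)-d_{j_{i-1}+1,t}\ge0 .$$

**(P3)** *For the type $k<i$ with $e_{j_i}=C-h_i$, the periods $t_1,\dots,t_{\nu-1},t_l$, for any $l\ge\nu$.* Here $Cn=d(B_i)+C-h_i-e_{j_{i-1}}>C(\nu-1)$ by (4.5), so $n=\nu$. For $t<t_\nu$ and for $t\ge t_l$, the value $e_t$ is as in (P1). For $t_\nu\le t<t_l$, condition (i) gives $e_t=d_{t+1,j_i}-h_i\ge0$.

We use (P1) in every block for which no other choice is specified. Let $\lambda x+\mu y=\gamma$ be an equation satisfied by all tight plans.

*Periods before $u$.* In type 0, any one period $t$ with $2\le t<u$ can be left idle, as in Lemma 3.1. Hence $\mu_t=0$. In type $m$, we may take $x_t=d_t+\varepsilon(C-d_t)$ for all $t<u$, where
$$\varepsilon=\frac{r_m}{C(u-1)-D_{u-1}}\in(0,1).$$
These quantities are positive and $x_1<C$. We can therefore move a little production from any of these periods to period 1. Hence $\lambda_t=\lambda_1$ for $t<u$.

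*Periods after $v$.* In the type with $e_v=C-g_m$, condition (iii) gives $I_v\ge d_{v+1}$. Any period $t>v$ can then be left idle, by producing the uncovered demands of $v+2,\dots,t$ one period early. Hence $\mu_t=0$. In type $m$ we have $I_v=0$, and also $d_{v+1}<C$ and $d_T>0$. The moves of Lemma 3.1, with $v+1$ in place of period 1, give $\lambda_t=\lambda_{v+1}$ for $t>v$.

*Production in $R$.* Let $t\in R_i$. Use (P3), with $t_l=t$ if $t>t_\nu$ and with $l=\nu$ otherwise. Since $k<i$, we have $e_{j_{i'}}>0$ for all $i'\ge i$. The bounds in (P1) then give $e_\tau>0$, and hence $I_\tau>0$, for $t\le\tau\le v$. Moreover $x_t>0$, because
$$D_{t-1}+e_{t-1}\le D_v+e_v-C<D_T .$$
Finally, $x_{v+1}\le d_{v+1}<C$. Moving a little production from $t$ to $v+1$ gives another tight plan, so $\lambda_t=\lambda_{v+1}$.

*Setups in $R$.* By subtracting multiples of the three known equations, we may now assume that $\lambda_t=0$ for $t\notin Z$, and that $\mu_t=0$ for $t\notin R\cup Z$. Comparing the plans in (P2) gives $\mu_{t_1}=\dots=\mu_{t_\nu}$. Comparing those in (P3) gives $\mu_{t_l}=\mu_{t_\nu}$ for $l\ge\nu$. So $\mu$ is constant on each $R_i$. The affine independence of the vectors (4.4) now gives $\mu_t=0$ on $R$ and $\gamma=0$.

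*Periods in $Z$.* Let $t\in Z$. By Remark 4.1, two different values of $z$ satisfy $\alpha_tz+\beta_t=\omega_t(z)$. For each, the plan of Lemma 4.2 has left side at most $\delta$ in (W), so it is tight. Hence $\lambda_tz+\mu_t=0$ for both values, and $\lambda_t=\mu_t=0$.

The equation is therefore a combination of the three known ones. ■

Part (b) specializes to the LMV conditions. For the frame that represents (f), condition (i) always holds, and so does (ii) outside the first block. In the first block, (ii) gives their conditions (iii) and (iv). Our (iii) is their (ii).

Part (a) then turns one mixing facet into a product of choices, one for each period of $Z$. Inequality (4.1) is the case $R=\{3,4,6,7\}$ and $Z=\{5\}$, with $h_1=4$ and $h_2=3$.

### The Number of Facets

A frame and a set $R$ determine (M), so there are at most $2\cdot4^T$ mixing inequalities. Window facets can be far more numerous.

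**Proposition 4.1.** For integers $k\ge2$ and $T\ge4k+1$, some $T$ period problem with integer data has at least $k^{T-4k-1}$ distinct window facets. With $k=\lfloor T/\log T\rfloor$, this number is $T^{(1-o(1))T}$.

**Proof.** Put $a_n=n(n+1)/2-1$ and $C=a_{k+1}$. Let $d_1=d_T=1$, $d_2=0$, $u=3$ and $v=T-1$. Use $2k-1$ blocks, whose cumulative demands $d_{uj_i}$ are

$$a_2,\ \dots,\ a_k,\quad C+a_1+1,\ \dots,\ C+a_k+1.$$

Each block consists of two periods of $R$, except that block $k$ begins with $T-4k-1$ additional periods, which form $Z$. The demand of each block is less than $C$ and occurs in its last period. Condition (i) follows from (4.5), condition (ii) is immediate, and (iii) holds because $g_m=1$.

For $t\in Z$, we have $d_{u,t-1}=a_k$ and $\bar C_t=C$. From $a_k$ onward, $F$ consists of $k+1$ unit teeth separated by gaps of lengths $k,1,2,\dots,k-1$.

Suppose a window of length $z$ meets $\nu$ teeth, in total length $w\le\nu$. It contains $\nu-1$ gaps, so $z\ge w+\nu(\nu-1)/2$. For $1\le n\le k$, it follows that

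$$nw-z\le(n-1)\nu-\nu(\nu-1)/2\le n(n-1)/2,$$

since $(n-\nu)(n-\nu-1)\ge0$. Equality holds for the windows that start at $C$ and have lengths $n(n-1)/2$ and $n(n+1)/2$. Hence $(1/n,\,(n-1)/2)$ is an extreme point of $\Pi_t$.

Each period of $Z$ thus has $k$ choices, and Theorem 4.2 applies to every combination. Different combinations give different facets by (∗). ■

## 5. Separation Problem

Let $(x^*,y^*)$ satisfy (3.1) and (3.2). For a given frame, the following procedure finds a most violated window inequality, if there is one.

1. For $u\le t\le v$, list the inequalities of Remark 4.1 that define $\Pi_t$.
2. Minimize $\alpha x_t^*+\beta y_t^*$ over $\Pi_t$. The minimum is finite because $0\le x_t^*\le\bar C_ty_t^*$.
3. Add $I_{u-1}^*$ to the sum of these minima and compare the result with $\delta$.

The procedure is exact because the periods choose their coefficients independently. Step 2 is a linear program with two variables and $O(m^2)$ constraints. For fixed $m$, examining all frames therefore takes $O(T^{m+2})$ arithmetic and rounding operations. The case $m=2$, which contains (4.1), takes $O(T^4)$.

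## 6. When Mixing Inequalities Suffice

In this section we do not assume (A) unless we say so. Let $P_{MIX}$ be the polytope defined by (3.1), (3.2) and all mixing inequalities (M), for every frame and every set $R$.

Call period $t$ a *crest* of the vector $p$ if

- some earlier period has a strictly larger unit cost,
- some earlier period has a strictly smaller unit cost, and
- some later period has a strictly smaller unit cost.

Wagner–Whitin costs have no crest. Neither do nondecreasing costs, costs that first fall and then rise, or costs that take only two values. Period 5 is a crest of the production coefficients of (4.1).

**Theorem 6.1.** Let $p\in\mathbb R^T$.

**(a)** For every capacity, demand vector and setup cost vector, the optimal value of CLSP equals the minimum of $px+qy$ over the points of $P_{MIX}$ whose setup variables are integral at the crests of $p$. In particular, if $p$ has no crest, the linear program over $P_{MIX}$ gives the optimal value.

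**(b)** If $p$ has a crest, then for some capacity, demands and nonnegative setup costs, this linear program has a strictly smaller value than CLSP.

We first restate the mixing inequalities. For a set $S$ of periods, let $\bar S$ be its complement, and define

$$M_S(\theta)=\max_{0\le t\le T}\big(\lceil(D_t-\theta)/C\rceil-y(S_{\le t})\big).$$

**Lemma 6.1.** Every $(x,y)\in P_{MIX}$ satisfies $y_1+\dots+y_t\ge\lceil D_t/C\rceil$ for all $t$, and

$$x(\bar S)\ge\int_0^CM_S(\theta)\,d\theta\qquad\text{for all } S .$$

**Proof.** If $C$ divides $D_t$, the first claim follows from (3.1) and (3.2). Otherwise it is (M) for the frame $(0,t)$ with $Z=\emptyset$.

The function $M_S$ is a nonincreasing step function with $M_S(\theta+C)=M_S(\theta)-1$. For each jump point mod $C$, choose an index $j$ that attains the maximum just to its left. The term of $j$ must drop at that point, so the point is congruent to $D_j$. Being nonincreasing, this term equals $M_S$ on the whole step that ends there.

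Order the chosen indices as $j_0<\dots<j_m$. If $m\ge1$, they form a frame. If $m=0$, use the same notation with $g_0=C$ and $\delta=0$, so that (M) reads $I_{u-1}\ge0$. On $D_{u-1}+\Theta_i$ we have $M_S=N_i-y(S_{\le j_i})$. Consequently,

$$\int_0^CM_S=D_{u-1}+\int_{D_{u-1}}^{D_{u-1}+C}M_S=D_{u-1}+\delta-Cy(S_{\le u-1})-\sum_{i=1}^mG_i\,y(S\cap B_i).$$

Apply (M) with $R_i=S\cap B_i$, and use $Cy_t\ge x_t$ for $t<u$. The right side is then at most $x(\bar S_{\le v})\le x(\bar S)$. ■

**Proof of Theorem 6.1(a).** Every plan lies in $P_{MIX}$. Conversely, let $(x,y)\in P_{MIX}$ have $y_t$ integral at every crest. We construct a random plan whose expected cost is at most $px+qy$.

*Ordering the periods.* Call $t$ a *record* if no earlier period has a larger unit cost. Let $L$ contain the periods that are neither records nor crests. Form a list consisting of the records in decreasing order of time, followed by $L$ in increasing order of time. For every $t$, the listed periods among $1,\dots,t$ are consecutive in the list.

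Let $\pi_1<\dots<\pi_K$ be the values taken by $p$, and put $S^k=\{t:p_t\le\pi_k\}$. Fix $S=S^k$ with $k<K$, and let $\tau$ be the first period outside $S$. We claim:

> (†) For $t\ge\tau$, the listed periods of $S_{\le t}$ form segments of the list, possibly empty, with a common left end.

A period of $L\setminus S$ cannot lie in time between two periods of $S$, since it would then be a crest. So $S\cap L$ is consecutive in $L$.

If $\tau=1$, no record belongs to $S$, and (†) follows. If $\tau>1$, then $1\in S$, so $S\cap L$ is an initial segment of $L$. The records in $S$ are exactly those before $\tau$, because a record from $\tau$ onward costs at least $p_\tau$. Every segment in (†) therefore begins at the last record before $\tau$. This proves the claim.

*Rounding the setups.* Let $U$ be uniform on $[0,1)$. For a listed period $t$, let $z_t$ be the sum of $y$ over its predecessors in the list, and put

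$$\tilde y_t=\lfloor z_t+y_t+U\rfloor-\lfloor z_t+U\rfloor .$$

At crests, put $\tilde y_t=y_t$. Then $\tilde y$ is a 0–1 vector with expectation $y$.

Suppose the listed periods of a set $J$ form a segment beginning at period $t_0$. The sum over $J$ telescopes, and crests contribute integers, so

$$\tilde y(J)=\lfloor y(J)+U'\rfloor, \tag{6.1}$$

where $U'$ is the fractional part of $z_{t_0}+U$. The variable $U'$ is also uniform on $[0,1)$. Taking $J=\{1,\dots,t\}$ and using Lemma 6.1 gives

$$C(\tilde y_1+\dots+\tilde y_t)\ge D_t\qquad\forall t. \tag{6.2}$$

*Choosing production.* Given the setups $\tilde y$, the max-flow min-cut theorem shows that the periods of $S$ can supply a maximum of $D_T-\sigma_S$ units, where

$$\sigma_S=\max_{0\le t\le T}\big(D_t-C\tilde y(S_{\le t})\big).$$

Find a maximum flow using $S^1$, augment it to a maximum flow using $S^2$, and continue up to $S^K$. Simple augmenting paths never reduce the production of a period. By (6.2), the final flow meets all demand. We obtain a plan $(\tilde x,\tilde y)$ with $\tilde x(\bar S^k)=\sigma_{S^k}$ for every $k$.

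*Comparing costs.* Fix $S$ and $\tau$ as above. By (6.2), the terms of $\sigma_S$ with $0<t<\tau$ are at most the term with $t=0$, and can be omitted. By (†), equation (6.1) holds for all the remaining sets $S_{\le t}$ with the same $U'$. Therefore

$$\Big\lceil\frac{\sigma_S-\theta}{C}\Big\rceil=\max_{t=0\text{ or }t\ge\tau}\Big(\Big\lceil\frac{D_t-\theta}{C}\Big\rceil-\lfloor y(S_{\le t})+U'\rfloor\Big)\le\lceil M_S(\theta)-U'\rceil .$$

The right side has expectation $M_S(\theta)$. Integrating over $\theta$, and using (3.4) and Lemma 6.1, gives $\mathbb E\,\tilde x(\bar S)\le x(\bar S)$. Finally,

$$px=\pi_1D_T+\sum_{k<K}(\pi_{k+1}-\pi_k)\,x(\bar S^k),$$

and the same identity holds for $\tilde x$. Hence $\mathbb E(p\tilde x+q\tilde y)\le px+qy$. ■

**Proof of Theorem 6.1(b).** Let $t_3$ be a crest. Choose $t_1,t_2<t_3<t_4$ with $p_{t_1}>p_{t_3}>\max\{p_{t_2},p_{t_4}\}$. Adding a constant to $p$ and scaling the objective do not affect the claim. So assume

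$$p_{t_1}=1,\qquad p_{t_3}=\rho\in(0,1),\qquad p_{t_2},\,p_{t_4}\le0 .$$

Take $C=2$, $d_{t_3-1}=1$, $d_{t_3}=\rho$ and $d_{t_4}=2-\rho$, with all other demands 0. Take setup costs

$$q_{t_1}=0,\qquad q_{t_2}=1+\rho-2p_{t_2},\qquad q_{t_3}=1-\rho,\qquad q_{t_4}=1-(2-\rho)p_{t_4}.$$

Make every other setup so expensive that a plan using it costs at least $2+\rho$.

Since $x_{t_2}\le2y_{t_2}$ and $x_{t_4}\le(2-\rho)y_{t_4}$, a solution using only the four chosen periods costs at least

$$\Lambda=x_{t_1}+(1+\rho)y_{t_2}+\rho x_{t_3}+(1-\rho)y_{t_3}+y_{t_4}.$$

The cost equals $\Lambda$ when both bounds are tight.

For a plan, apply the covering argument of Theorem 4.1 to $F=[0,1+\rho)\cup[2,3)$, with period $t$ supplying $[X_{t-1},X_t)$. Periods $t_1$, $t_2$ and $t_4$ cover at most $x_{t_1}$, $(1+\rho)y_{t_2}$ and $y_{t_4}$ of $F$. Period $t_3$ supplies an interval of some length $z\le2$ inside $[1,3)$, which covers at most

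$$\max\{\min\{z,1\},\ z-(1-\rho)\}\le\rho z+1-\rho .$$

Hence $\Lambda\ge|F|$, and every plan costs at least $2+\rho$.

We now exhibit a cheaper point of $P_{MIX}$. Define

$$W_{t_1}=[0,1),\quad W_{t_2}=[0,2),\quad W_{t_3}=[1,1+\rho)\cup[2,3),\quad W_{t_4}=[1+\rho,3).$$

In these four periods, put $x_t=|W_t|/2$ and $y_t=1/2$. In all others, put $W_t=\emptyset$ and $x_t=y_t=0$. Every point of $[0,3)$ lies in exactly two of the sets, and $W_t\subseteq[D_{t-1},D_{t-1}+\bar C_t)$. Therefore (3.2) holds, and so does (3.1), with

$$I_j=\tfrac12\sum_{t\le j}|W_t\cap[D_j,3)| .$$

Take any mixing inequality, and let $F'$ be its set $F$ translated by $D_{u-1}$. Then $\delta=\sum_t|F'\cap W_t|/2$. The terms with $t<u$ total at most $I_{u-1}$. A term is at most $x_t$ if $t\in Z$, at most $G_iy_t$ if $t\in R_i$, and 0 if $t>v$. So (M) holds, and $(x,y)\in P_{MIX}$.

Both bounds used to define $\Lambda$ are tight at this point. Its cost is

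$$\Lambda=2+(\rho+\rho^2)/2<2+\rho .\qquad ■$$

Under (A), the production coefficients of a facet are determined up to positive scaling and addition of a constant. Neither operation changes their crests.

**Corollary 6.1.** Under (A), a facet of $C_{LS}$ is defined by a constraint of (3.1)–(3.2) or by a mixing inequality if and only if its production coefficients have no crest.

**Proof.** The listed inequalities have at most two different production coefficients, and hence no crest.

Conversely, a facet inequality with no crest is valid for $P_{MIX}$ by Theorem 6.1(a). By Lemmas 3.1 and 6.1, $P_{MIX}$ and $C_{LS}$ have the same affine hull. The inequality therefore defines a facet of $P_{MIX}$, and is equivalent to one of its constraints. ■

## 7. Conclusions

We have enlarged the LMV facets to a class in which a period can carry both a production coefficient and a setup coefficient. Under the conditions of Theorem 4.2, the periods of $Z$ choose these coefficients independently, and the facets correspond exactly to the extreme points of the polyhedra $\Pi_t$. We have also located the boundary of the classical theory: under (A), the facets missed by the original constraints and the mixing inequalities are exactly those with a crest. For any costs, integrality is needed only at the crests once the mixing inequalities are present.

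Several questions remain. We do not claim that window inequalities describe $C_{LS}$. Conditions (i)–(iii) are proved necessary only for mixing inequalities, and Theorem 4.2 does not treat $u\le2$ or $v=T$. The separation procedure is polynomial only for a given frame or a fixed number of blocks. We have not tested the new inequalities computationally on multi-item problems.

## Bibliography

**Atamtürk, A. and J. C. Muñoz**, (2004) A Study of the Lot-Sizing Polytope, *Mathematical Programming*, **99**, pp. 443-465.

**Bansal, M.**, (2019) Facets for Single Module and Multi-Module Capacitated Lot-Sizing Problems without Backlogging, *Discrete Applied Mathematics*, **255**, pp. 117-141.

**Barany, I., T. J. Van Roy and L. A. Wolsey**, (1984) Uncapacitated Lot-Sizing: The Convex Hull of Solutions, *Mathematical Programming Study*, **22**, pp. 32-43.

**Florian, M. and M. Klein**, (1971) Deterministic Production Planning with Concave Costs and Capacity Constraints, *Management Science*, **18**, pp. 12-20.

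**Gu, Z., G. L. Nemhauser and M. W. P. Savelsbergh**, (1999) Lifted Flow Cover Inequalities for Mixed 0-1 Integer Programs, *Mathematical Programming*, **85**, pp. 439-467.

**Günlük, O. and Y. Pochet**, (2001) Mixing Mixed-Integer Inequalities, *Mathematical Programming*, **90**, pp. 429-457.

**van Hoesel, C. P. M. and A. P. M. Wagelmans**, (1996) An $O(T^3)$ Algorithm for the Economic Lot-Sizing Problem with Constant Capacities, *Management Science*, **42**, pp. 142-150.

**Leung, J. M. Y., T. L. Magnanti and R. Vachani**, (1989) Facets and Algorithms for Capacitated Lot Sizing, *Mathematical Programming*, **45**, pp. 331-359. Also Working Paper OR 171-87, MIT, 1987.

**Levi, R., A. Lodi and M. Sviridenko**, (2008) Approximation Algorithms for the Capacitated Multi-Item Lot-Sizing Problem via Flow-Cover Inequalities, *Mathematics of Operations Research*, **33**, pp. 461-474.

**Madow, W. G.**, (1949) On the Theory of Systematic Sampling, II, *Annals of Mathematical Statistics*, **20**, pp. 333-354.

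**Miller, A. J. and L. A. Wolsey**, (2003) Tight Formulations for Some Simple Mixed Integer Programs and Convex Objective Integer Programs, *Mathematical Programming*, **98**, pp. 73-88.

**Pochet, Y.**, (1988) Valid Inequalities and Separation for Capacitated Economic Lot Sizing, *Operations Research Letters*, **7**, pp. 109-115.

**Pochet, Y. and L. A. Wolsey**, (1993) Lot-Sizing with Constant Batches: Formulation and Valid Inequalities, *Mathematics of Operations Research*, **18**, pp. 767-785.

**Pochet, Y. and L. A. Wolsey**, (1994) Polyhedra for Lot-Sizing with Wagner-Whitin Costs, *Mathematical Programming*, **67**, pp. 297-323.

**Yu, Q. and S. Küçükyavuz**, (2025) Convexification of Classes of Mixed-Integer Sets with L♮-Convexity, arXiv:2511.19754.
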